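# Polynomial-Size Formulations That Approximate the Convex Hull of a First-Order Stochastic Dominance Constraint to Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite distributions, Luedtke gave a mixed-integer formulation of first-order stochastic dominance whose linear relaxation is second-order dominance. That relaxation can miss the convex hull of the first-order constraint by an unbounded factor. We show that, for every fixed $\varepsilon>0$, polynomially many additional continuous variables and linear constraints reduce the factor to $1+\varepsilon$, where outcomes are measured from the smallest reference value. The probabilities, the reference values and the number of reference values are unrestricted, and the formulation does not depend on the objective. We also show that size $2^{\Omega(\varepsilon^{-1/7})}$ can be necessary, so the dependence on $1/\varepsilon$ cannot be polynomial. The guarantee concerns the dominance constraint itself, and not its intersection with other constraints.

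**Keywords:** Stochastic Programming, Stochastic Dominance Constraints, Integer Programming, Extended Formulations, Integrality Gap

## 1 Introduction

A dominance constraint controls risk by comparing the whole distribution of an outcome with that of a benchmark [9]. A portfolio, for instance, may be required to reach every level of return at least as often as an index does. Such a requirement is nonconvex, and methods that enforce it depend on the quality of its convex relaxations.

For random variables $W$ and $Y$, first-order dominance $W\succeq_{(1)}Y$ means that $\mathbb P\{W\le t\}\le\mathbb P\{Y\le t\}$ for all real $t$. Second-order dominance $W\succeq_{(2)}Y$ means that $\mathbb E[(t-W)^+]\le\mathbb E[(t-Y)^+]$ for all real $t$. Given a feasible set $X$, an objective $f$ and a random outcome $g(x,\xi)$, the problem of interest is

$$\max_x\{f(x): x\in X,\ g(x,\xi)\succeq_{(1)}Y\}.\tag{FSD}$$

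Throughout, $\xi$ has $N$ possible values and $Y$ has $D$ possible values.

Luedtke [18] modeled the dominance constraint by an integer program whose linear relaxation describes $g(x,\xi)\succeq_{(2)}Y$ exactly. The strongest convex relaxation of the constraint is its convex hull in the space of outcome vectors. We ask how close a formulation of polynomial size can come to this hull, with outcomes measured from the smallest value of $Y$. We prove two results.

1. For $0<\varepsilon\le1$, there is an exact mixed-integer formulation of first-order dominance of size $2^{O(\varepsilon^{-9})}D\,N^{O(\varepsilon^{-5})}$ whose relaxation implies second-order dominance and is within a factor $1+\varepsilon$ of the hull. It has the same binary variables as the formulation in [18], and it depends only on $\varepsilon$, the scenario probabilities and the distribution of $Y$ (Theorem 6).

2. For all small $\varepsilon$, there are instances with $N,D=O(\varepsilon^{-2/7})$ on which every linear relaxation with this guarantee has size $2^{\Omega(\varepsilon^{-1/7})}$ (Theorem 8).

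The exponent of $N$ in the first result does not depend on $D$. The constants are large, and we report no computations.

Section 2 recalls earlier formulations and defines the measure of strength. Section 3 develops a tool for a single covering inequality. Section 4 contains the new formulation, Section 5 the lower bound, and Section 6 some remaining questions.

## 2 Review of Existing Results

Let $W$ take the value $w_i$ in scenario $i\in\mathcal N=\{1,\dots,N\}$, which has probability $p_i>0$. Let $Y$ take the values $y_1<\dots<y_D$ with probabilities $q_1,\dots,q_D>0$. The vector $w$ is variable, and is linked to (FSD) by $w_i\le g(x,\xi^i)$. We write $p(A)=\sum_{i\in A}p_i$ and

$$F=\{w: W\succeq_{(1)}Y\},\qquad S=\{w:W\succeq_{(2)}Y\}.$$

By the definition of first-order dominance,

$$F=\Big\{w:\ p(\{i:w_i\ge y_k\})\ge\sum_{j\ge k}q_j,\quad k=1,\dots,D\Big\}.\tag{1}$$

Thus $F$ is a finite set plus $\mathbb R^N_+$, and $\operatorname{conv}F$ is a polyhedron described by inequalities $c\cdot w\ge\gamma$ with $c\ge0$.

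Consider the system

$$\sum_j y_j\pi_{ij}\le w_i,\quad \sum_j\pi_{ij}=1\quad(i\in\mathcal N),\qquad \sum_i p_i\sum_{j<k}\pi_{ij}\le\sum_{j<k}q_j\quad(2\le k\le D).\tag{2}$$

**Theorem 1** (Luedtke [18]). *System (2) has a solution $\pi\in\{0,1\}^{ND}$ exactly when $w\in F$. It has a solution $\pi\ge0$ exactly when $w\in S$.*

We call a polyhedron $R$ an *$\alpha$-relaxation* if $F\subseteq R$ and

$$y_1\mathbf 1+\alpha(w-y_1\mathbf 1)\in\operatorname{conv}F\qquad\text{for all }w\in R.$$

When $y_1=0$, this says that the integrality gap is at most $\alpha$ for every nonnegative linear cost.

If $N=D$ and all probabilities are equal, then $S=\operatorname{conv}F$ [10]. In general, $S$ has no bounded factor. Take two equally likely scenarios, and let $Y$ equal $1$ with probability $t\le1/2$ and $0$ otherwise. Then $(t,t)\in S$, while $w_1+w_2\ge1$ on $F$. The factor is therefore at least $1/(2t)$. The relaxation $S$, and cuts that strengthen it, are studied in [21, 22].

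The closest worst-case guarantees come from scheduling. Minimizing $c\cdot w$ over $F$ is the single-machine problem of minimizing $\sum_i c_i\phi(C_i)$, where the processing times are $p_i$, the $C_i$ are completion times, and $\phi$ is the quantile function of $Y$. Relaxations with exponentially many knapsack cover inequalities have constant gap [3], and gap at most $4$ is proved in [8]. Bazzi, Fiorini, Huang and Svensson [4] approximate such inequalities by formulations of quasi-polynomial size. For $D=2$, which is the minimum knapsack problem, they obtain factor $2+\varepsilon$ with size $\varepsilon^{-O(1)}N^{O(\log N)}$. Our concern is unrestricted $D$, and we do not tune our bounds for that special case.

Megow and Verschae [19] give an efficient approximation scheme for the scheduling problem, and Bienstock and McClosky [6] give linear programs with gap $1+\varepsilon$ for minimum knapsack. Both need the cost vector in advance. In (FSD), the prices on $w$ are induced by $X$, $f$ and $g$, so we need one relaxation that is accurate for all of them.

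A *formulation* of a polyhedron is a linear system that projects onto it. Its *size* is the number of variables plus the number of constraints. We represent a polytope $P\subseteq[0,1]^d$ by a homogeneous formulation of

$$\operatorname{cone}P=\{0\}\cup\{(\mu,\mu z):\mu\ge0,\ z\in P\}.$$

Intersecting polytopes corresponds to intersecting these cones, and taking the convex hull of a union corresponds to adding them [2]. Either operation costs the sum of the sizes plus $O(d)$ per operand. Empty operands are allowed. Logarithms have base $2$ unless another base is shown.

## 3 Enforcing a Covering Inequality

If one binary point satisfies a covering inequality and another violates it, then the first has a $1$ in some coordinate where the second has a $0$. We need a polyhedral version of this observation.

Fix polytopes $P_1,\dots,P_d\subseteq[0,1]^d$, each of size at most $s$. Let $e\in\mathbb R^d_+$ and $b\in\mathbb R$. A polytope $T\subseteq[0,1]^d$ *enforces $e\cdot z\ge b$ with loss $\delta$* if it has the following two properties.

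**(a)** Suppose that $z$ is binary, $e\cdot z\ge b$, and $z\in P_i$ whenever $e_iz_i>0$. Then $z\in T$.

**(b)** Suppose that $\bar z$ is binary and $e\cdot\bar z<b$. Let $c\ge0$ and $\gamma\ge0$. If $c\cdot z\ge\gamma$ on every $P_i$ with $e_i>0$ and $\bar z_i=0$, then $c\cdot z\ge(1-\delta)\gamma$ on $T$.

For small integer coefficients we use the construction of Fiorini, Huynh and Weltge [14].

**Lemma 2.** *Let $n\ge\max\{d,2\}$ and $e\in\{0,\dots,n\}^d$. Then $e\cdot z\ge b$ can be enforced with loss $0$ and size $n^{O(1)}s$.*

*Proof.* Take the cube if $b\le0$, and the empty set if $b>\sum_ie_i$. Otherwise feed $e_i$ copies of each $z_i$ into a sorting network of depth $O(\log n)$. Such networks can be built in polynomial time [1]. Unfolding the appropriate output gives an AND/OR formula of size $n^{O(1)}$ for $e\cdot z\ge b$.

Replace $z_i$ by $P_i$, AND by intersection, and OR by the convex hull of the union. By induction, the point in (a) belongs to the polytope of every subformula that it satisfies. Likewise, $c\cdot z\ge\gamma$ holds on the polytope of every subformula that is false at $\bar z$. ∎

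General coefficients will be processed digit by digit. To locate the relevant digit, we use the noisy binary search of Feige, Raghavan, Peleg and Upfal [13] and Newman's sampling argument [20]. We include a proof of the form we need.

For strings $\bar\sigma,\sigma\in\Gamma^{K-1}$, let $J(\bar\sigma,\sigma)$ be the first position at which they differ, or $K$ if they are equal. A *rectangle* is a product of two sets of strings.

**Lemma 3.** *Let $K,|\Gamma|\ge2$ and $0<\eta<1/2$. There is a list of $O(\eta^{-2}K\log|\Gamma|)$ partitions of $\Gamma^{K-1}\times\Gamma^{K-1}$, each into $(K/\eta)^{O(1)}$ rectangles labeled from $\{1,\dots,K\}$, with the following property. Each pair $(\bar\sigma,\sigma)$ receives the label $J(\bar\sigma,\sigma)$ in all but at most an $\eta$ fraction of the partitions.*

*Proof.* To *test* $l$, compare two random parities of the binary encodings of the two prefixes of length $l$. Equal prefixes always pass. Unequal prefixes pass with probability $1/4$.

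Take a balanced binary tree of integer intervals $(l,h]$ with root $(0,K]$. Below each leaf attach an infinite path of copies of that leaf. Walk from the root as follows. At $(l,h]$, test $l$, and move to the parent if the test fails. If it passes and $h=l+1$, move down. If it passes and $h>l+1$, test the midpoint, and move to the right child on a pass and to the left child on a failure.

Every visited node satisfies $J\le h$. Whether $J\le l$ or $J\in(l,h]$, the next move is therefore toward the infinite end of the path below leaf $J$ with probability at least $3/4$. By Azuma's inequality, after $O(\log(K/\eta))$ steps these moves outnumber the others by $\lceil\log K\rceil$, except with probability at most $\eta/2$. In that case the current node has $h=J$.

For fixed random bits, the $O(\log(K/\eta))$ observed parities partition the pairs into rectangles, which we label by the final $h$. Sample $O(\eta^{-2}K\log|\Gamma|)$ choices of random bits. Hoeffding's inequality and a union bound over all pairs show that some sample has the stated property. ∎

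The digit recursion below follows the carry-based approach to threshold functions in [5]. The search for an agreement followed by a disagreement is the fork problem of [16].

**Lemma 4.** *There is an absolute constant $n_0$ such that, for every integer $n\ge\max\{d,n_0\}$, every inequality $e\cdot z\ge b$ with $e\ge0$ can be enforced with loss $1/\log n$ and size $n^{O(1)}s$. For rational data, the construction takes time polynomial in $n$ and the input length.*

*Proof.* Assume $b>0$, since otherwise the cube suffices. Properties (a) and (b) depend only on the support of $e$ and the binary solutions of the inequality. These are determined by finitely many sign conditions with integer coefficients, so we may take $(e,b)$ rational.

Frank and Tardos [15] replace a rational vector in $\mathbb Q^{d+1}$, in polynomial time, by an integer vector with $O(d^3)$-bit entries. The replacement preserves the sign of its product with every integer vector of $\ell_1$-norm at most $d+1$. We may thus assume that $e_i$ and $b$ are integers with $O(n^3)$ bits.

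*Digits.* Put $\beta=n+1$, $K=\lceil\sqrt{\log n}\rceil$ and $\eta=(\log n)^{-3}$. Write the data in base $\beta$ with $L=K^\tau$ digits, where $L=n^{O(1)}$ and $\tau=O(\log n/\log\log n)$. Let $e^\ell$ and $b^\ell$ be the digits in position $\ell$, with the most significant position first. For binary $z$ define

$$u_\ell(z)=\sum_i\lfloor e_i/\beta^{L-\ell}\rfloor z_i-\lfloor b/\beta^{L-\ell}\rfloor .$$

Then $u_0=0$, $u_L=e\cdot z-b$, and

$$u_\ell(z)=\beta u_{\ell-1}(z)+e^\ell\cdot z-b^\ell.\tag{3}$$

If $e\cdot z<b$, then $u_\ell(z)\le0$ for all $\ell$. If $e\cdot z\ge b$, then $u_\ell(z)\ge-n$ for all $\ell$. In the latter case the numbers $a_\ell=\min\{u_\ell(z),1\}$ lie in $\Sigma=\{-n,\dots,1\}$, and

$$e^\ell\cdot z\ge a_\ell-\beta a_{\ell-1}+b^\ell.\tag{4}$$

Indeed, (4) follows from (3) when $a_{\ell-1}\le0$, and its right side is nonpositive when $a_{\ell-1}=1$.

For $a,a'\in\Sigma$, let $G_\ell(a,a')$ be the polytope of Lemma 2 for $e^\ell\cdot z\ge a'-\beta a+b^\ell$. The support of $e^\ell$ is contained in that of $e$. Put

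$$G_\ell(a)=\operatorname{conv}\bigcup_{a'\in\Sigma}G_\ell(a,a')\quad(\ell\le L),\qquad G_{L+1}(a)=[0,1]^d.$$

*Construction.* Let $Q$ consist of the pairs $(z,\zeta)$ in which $z\in[0,1]^d$ and $(\zeta_{\ell,a})_{a\in\Sigma}$ is a probability vector for each $\ell=0,\dots,L$, subject to $\zeta_{0,0}=1$ and $\zeta_{L,a}=0$ for $a<0$. Repeatedly divide $[0,L]$ into $K$ equal parts. We define a polytope $Q_I\subseteq Q$ for each resulting interval $I$.

For unit intervals, let

$$Q_{[\ell-1,\ell]}=\operatorname{conv}\bigcup_{a,a'\in\Sigma}\{(z,\zeta)\in Q:\ \zeta_{\ell-1,a}=\zeta_{\ell,a'}=1,\ z\in G_\ell(a,a')\cap G_{\ell+1}(a')\}.\tag{5}$$

Let $\mathcal P$ consist of the first $\lceil\eta^{-1}\log(n+2)\rceil$ primes. A nonzero integer of absolute value at most $n+2$ is divisible by at most an $\eta$ fraction of them. Fix the list of Lemma 3 for $\Gamma=\{0,\dots,\max\mathcal P-1\}$.

Suppose that $I$ has division points $l_0<\dots<l_K$ and parts $I_j=[l_{j-1},l_j]$. A vector $\varphi=(\mu,z,\zeta)$ belongs to $\operatorname{cone}Q_I$ if, for each $r\in\mathcal P$, there are vectors $\varphi^{r\sigma}=(\mu^{r\sigma},z^{r\sigma},\zeta^{r\sigma})\in\operatorname{cone}Q$, indexed by $\sigma\in\Gamma^{K-1}$, such that

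$$\sum_\sigma\varphi^{r\sigma}=\varphi,\qquad \zeta^{r\sigma}_{l_j,a}=0\quad\text{if }1\le j<K\text{ and }(a\bmod r)\ne\sigma_j,\tag{6}$$

$$\sum_{\sigma\in V}\varphi^{r\sigma}\in\operatorname{cone}Q_{I_j}\quad\text{for each rectangle }\bar V\times V\text{ with label }j\text{ in the list}.\tag{7}$$

Let $T$ be the projection of $Q_{[0,L]}$ onto $z$.

*Size.* Each step of the recursion uses $(\log n)^{O(1)}$ copies of formulations for shorter intervals. It also uses $n^{O(1)}$ other variables and constraints, because $|\Gamma|^{K-1}=n^{o(1)}$. There are $\tau$ steps, so the total size is $n^{O(1)}s$. With our parameters, the walk in Lemma 3 uses $o(\log n)$ random bits and has $n^{o(1)}$ input pairs. The method of conditional expectations therefore finds the list in polynomial time.

*Property (a).* Given $z$ as in (a), set $\zeta_{\ell,a_\ell}=1$ for all $\ell$. By (4), the pair $(z,\zeta)$ belongs to every polytope (5). For a longer interval and a prime $r$, put the whole vector $(1,z,\zeta)$ on the string $\sigma_j=a_{l_j}\bmod r$. Then (6) holds, and (7) holds by induction.

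*Property (b).* Let $\bar z,c,\gamma$ be as in (b). Write $\bar u_\ell=u_\ell(\bar z)\le0$ and $\bar a_\ell=\max\{\bar u_\ell,-n-1\}$. For $I=[l,h]$ define the linear function

$$E_I(\varphi)=\sum_{a\ne\bar a_l}\zeta_{l,a}+\zeta_{h,\bar a_h},$$

where $\zeta_{h,-n-1}=0$. On $\operatorname{cone}Q$ we have $0\le E_I\le2\mu$. We claim that if $I$ has length $K^t$, then

$$c\cdot z\ge\gamma\big[(1-t(K+1)\eta)\mu-E_I(\varphi)\big]\quad\text{on }\operatorname{cone}Q_I.\tag{8}$$

For $t=0$, consider a nonempty member of the union (5). Unless $a=\bar a_{\ell-1}$ and $a'\ne\bar a_\ell$, we have $E_I\ge1$ and (8) is trivial. In the remaining case $a=\bar u_{\ell-1}$ and $a'\ne\bar u_\ell$.

If $a'>\bar u_\ell$, then (3) shows that $\bar z$ violates the inequality of $G_\ell(a,a')$. If $a'<\bar u_\ell$, then $a'<0$, so $\ell<L$. Every $a''\in\Sigma$ then satisfies

$$a''-\beta a'\ge-n+\beta-\beta\bar u_\ell>\bar u_{\ell+1}-\beta\bar u_\ell,$$

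so $\bar z$ violates the inequality of every $G_{\ell+1}(a',a'')$. In both cases Lemma 2 gives $c\cdot z\ge\gamma$.

For $t\ge1$, fix $r$, let $\bar\sigma_j=\bar a_{l_j}\bmod r$, and put

$$C_r(\varphi)=\sum_{j=1}^{K-1}\ \sum_{\substack{a\ne\bar a_{l_j}\\ a\equiv\bar a_{l_j}\ (\mathrm{mod}\ r)}}\zeta_{l_j,a}.$$

For $j=J(\bar\sigma,\sigma)$ we have

$$E_{I_j}(\varphi^{r\sigma})\le E_I(\varphi^{r\sigma})+C_r(\varphi^{r\sigma}).\tag{9}$$

To see this, consider the two terms of $E_{I_j}$. The first is a term of $E_I$ if $j=1$, and is bounded by $C_r$ otherwise, by (6). The second is a term of $E_I$ if $j=K$, and vanishes otherwise, again by (6).

Fix a partition in the list, and let $j(\sigma)$ be its label on $(\bar\sigma,\sigma)$. The second factors of the rectangles whose first factor contains $\bar\sigma$ partition $\Gamma^{K-1}$. Applying the induction hypothesis to (7) for these rectangles and adding gives

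$$c\cdot z\ge\gamma\Big[(1-(t-1)(K+1)\eta)\mu-\sum_\sigma E_{I_{j(\sigma)}}(\varphi^{r\sigma})\Big].$$

By Lemma 3 and (9), the average of the last sum over the list is at most $E_I(\varphi)+C_r(\varphi)+2\eta\mu$. Since $\varphi$ does not depend on $r$, the average of $C_r(\varphi)$ over $\mathcal P$ is at most $(K-1)\eta\mu$. This proves (8).

Finally, $E_{[0,L]}=0$ on $Q$, because $\bar a_0=0$ and $\bar a_L<0$. For large $n$ we have $\tau(K+1)\eta\le1/\log n$, which gives (b). ∎

## 4 A New Formulation for First-Order Stochastic Dominance

The requirements in (1) concern nested sets of scenarios, and a relaxation must account for their interaction. We first treat several consecutive levels together. We then reduce an arbitrary reference distribution to groups of a bounded number of levels.

### 4.1 A Group of Levels

Fix values $0=v_0<v_1<\dots<v_m$ and demands $b_1,\dots,b_m\in[0,1]$. Let $\Delta_k=v_k-v_{k-1}$ and

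$$Z=\Big\{z\in\{0,1\}^{N\times m}:\ z_{i1}\ge\dots\ge z_{im}\ \ (i\in\mathcal N),\quad \sum_ip_iz_{ik}\ge b_k\ \ (1\le k\le m)\Big\}.$$

Scenario $i$ has *level* $\sum_kz_{ik}$ and outcome $\omega_i(z)=\sum_k\Delta_kz_{ik}$.

**Theorem 5.** *Let $1/\varepsilon$ be an integer with $\varepsilon<1/3$, and let $n$ be an integer with*

$$n\ge\max\{n_0,\ Nm,\ v_m/v_1,\ 2^{(m+1)/\varepsilon^2}\}.$$

*There is a polytope $P$ with $Z\subseteq P\subseteq[0,1]^{N\times m}$, of size $n^{O(m^2/\varepsilon)}$, such that for all $c\in\mathbb R^N_+$,*

$$\min_{z\in P}c\cdot\omega(z)\ge(1-3\varepsilon)\min_{z\in Z}c\cdot\omega(z).$$

The construction repeats a disjunction. On one side, a linear inequality gives the required bound. On the other, a covering inequality exposes an expensive scenario, and we fix its level. A related split into large and small items is used for one level in [4], and repeated substitution into formulas is used in [14]. The greedy solution in our analysis resembles the rule for light jobs in [19]. The main work is to find a split that accounts for all the nested levels at once.

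*Proof.* Put $\theta=\varepsilon/(m+1)$ and $\theta_k=\theta/v_k$, so that $\theta_1>\dots>\theta_m$. Put $u=\varepsilon/(Nv_m)$, and define the set of slopes

$$\mathcal R=\{ju/p_i:\ i\in\mathcal N,\ j=0,1,\dots,Nn\}.$$

*Splitting the coefficients.* Let $\rho\in\mathcal R^m$. For $k\le j$ define

$$M_{kj}=\max_{k\le l\le j}\rho_l,\qquad R^i_{kj}=\max_{k\le l\le j}\min\{\theta_l,\rho_lp_i\},$$

and let both be zero for $j<k$. We claim that

$$0\le R^i_{kj}-R^i_{k,j-1}\le(M_{kj}-M_{k,j-1})p_i\qquad(k\le j),\tag{10}$$

with equality on the right when $\rho_jp_i\le\theta_j$. This is clear for $j=k$. For $j>k$, let $l$ attain $M_{k,j-1}$. There are three cases.

- If $\rho_j\le\rho_l$, both differences vanish.
- If $\rho_j>\rho_l$ and $\rho_lp_i\ge\theta_j$, the first difference vanishes and $\rho_jp_i>\theta_j$.
- If $\rho_j>\rho_l$ and $\rho_lp_i<\theta_j$, then $R^i_{k,j-1}=\rho_lp_i$ and $R^i_{kj}=\min\{\theta_j,\rho_jp_i\}$.

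The claim holds in each case. Now define

$$\lambda_j=\sum_{k\le j}\Delta_k(M_{kj}-M_{k,j-1}),\qquad \psi_{ij}=\sum_{k\le j}\Delta_k(R^i_{kj}-R^i_{k,j-1}),\qquad e_{ij}=\lambda_jp_i-\psi_{ij}.$$

By (10) and its equality case, these numbers are nonnegative, and

$$e_{ij}>0\ \Longrightarrow\ \rho_jp_i>\theta_j.\tag{11}$$

Telescoping gives

$$\sum_{j\le\ell}\psi_{ij}=\sum_k\Delta_kR^i_{k\ell}\le\sum_k\Delta_k\theta_k\le m\theta.\tag{12}$$

*Construction.* A partial assignment $h$ specifies levels $h_i$ for the scenarios in a set $H$. Let $U=\mathcal N\setminus H$. Let $B(h)$ consist of the points of $[0,1]^{N\times m}$ that have nonincreasing rows and agree with $h$ on $H$. The residual demands are

$$r_k=\max_{l\ge k}\big(b_l-p(\{i\in H:h_i\ge l\})\big)^+ .$$

They are nonincreasing in $k$. Because the levels are nested, a binary point of $B(h)$ belongs to $Z$ exactly when

$$\sum_{i\in U}p_iz_{ik}\ge r_k\qquad(1\le k\le m).\tag{13}$$

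For each $\rho$, write

$$\Psi_\rho(z)=\sum_{i\in U}\sum_j\psi_{ij}z_{ij},\qquad E_\rho(z)=\sum_{i\in U}\sum_je_{ij}z_{ij},\qquad\Lambda_\rho=\sum_j\lambda_jr_j.$$

By (13), $\Psi_\rho+E_\rho\ge\Lambda_\rho$ on $Z\cap B(h)$.

Set $P^0(h)=B(h)$. For $t\ge1$ and $i\in U$, let

$$P_{ij}=\operatorname{conv}\bigcup_{\ell\ge j}P^{t-1}(h,i\mapsto\ell),$$

where $(h,i\mapsto\ell)$ extends $h$ by giving scenario $i$ level $\ell$. For $i\in H$ let $P_{ij}=\emptyset$; these coordinates have coefficient zero below. Write $T[\,\cdot\,]$ for the polytope that Lemma 4 produces from the $P_{ij}$ and a given inequality. Its loss is at most $1/\log n\le\varepsilon\theta$.

Define $P^t(h)$ as the intersection of $B(h)$, the polytopes

$$T\Big[\sum_{i\in U}p_iz_{ik}\ge r_k\Big]\qquad(1\le k\le m),\tag{14}$$

and the polytopes

$$\operatorname{conv}\Big(\{z\in B(h):\Psi_\rho(z)\ge s\}\ \cup\ T\big[E_\rho(z)\ge\Lambda_\rho-s\big]\Big)\tag{15}$$

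for all $\rho\in\mathcal R^m$ and $s\in\{-\theta,0,\theta,\dots,Nm\theta\}$. Let $P=P^{1/\theta}(\emptyset)$.

Each step multiplies the size by $n^{O(m)}$, which gives the stated size. We also have $Z\cap B(h)\subseteq P^t(h)$, by induction on $t$. Indeed, a point $z\in Z\cap B(h)$ lies in $P_{ij}$ whenever $i\in U$ and $z_{ij}=1$. It satisfies (13), and it satisfies at least one of the two inequalities in (15). Property (a) completes the induction. Hence $Z\subseteq P$.

*The bound.* We may assume that the minimum over $Z$ is positive, and scale it to $1$. Round each $c_i$ up to a multiple of $u$. This increases $c\cdot\omega(z)$ by at most $\varepsilon$ on the cube. From now on $c$ denotes the rounded vector, and $C(z)=c\cdot\omega(z)$. Thus $C\ge1$ on $Z$.

Put $C(h)=\sum_{i\in H}c_iv_{h_i}$ and $\gamma_t=(1-\varepsilon\theta)^t(1-\varepsilon)$. We prove by induction on $t$ that

$$C(h)\ge1-t\theta\quad\Longrightarrow\quad C(z)\ge\gamma_t\ \text{ on }P^t(h).\tag{16}$$

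This suffices, since $\gamma_{1/\theta}-\varepsilon\ge(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon$.

For $t=0$, we have $C(z)\ge C(h)\ge1$. Let $t\ge1$ and $C(h)\ge1-t\theta$. If $c_i\ge\theta_j$, then assigning $i$ a level $\ell\ge j$ increases $C(h)$ by at least $\theta$. The induction hypothesis therefore gives

$$i\in U,\ c_i\ge\theta_j\quad\Longrightarrow\quad C\ge\gamma_{t-1}\ \text{ on }P_{ij}.\tag{17}$$

We construct nested subsets $A_k$ of $U$ for $k=m,\dots,1$, starting from $A_{m+1}=\emptyset$. If $r_k=0$, put $A_k=\emptyset$ and $\rho_k=0$. Otherwise begin with $A_{k+1}$, whose probability is less than $r_k$. Scan the other scenarios of $U$ with $c_i\le\theta_k$ in nondecreasing order of $c_i/p_i$, and add them as long as the total probability stays below $r_k$. Call the resulting set $A_k$.

Suppose that some scan exhausts its candidates. Then $p(A_k)<r_k$, and $c_i>\theta_k$ for all $i\in U\setminus A_k$. Apply (b) to (14), using the incidence vector of $A_k\times\{k\}$ and (17). This gives (16).

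We may therefore assume that each scan stops at a scenario $i_k$ with $p(A_k)+p_{i_k}\ge r_k$. Put $\rho_k=c_{i_k}/p_{i_k}$. Since $c_{i_k}\le\theta/v_1\le Nnu$, this slope belongs to $\mathcal R$. For $i\in U$, let $a_i$ be the largest $k$ with $i\in A_k$, or $0$ if there is none. The order of the scans implies

$$c_i\ge\min\{\theta_j,\rho_jp_i\}\quad\text{for }j>a_i,\qquad c_i\le\min\{\theta_{a_i},\rho_{a_i}p_i\}\quad\text{if }a_i\ge1.\tag{18}$$

Let $\bar z\in B(h)$ be the binary point with levels $a_i$ on $U$. Raising each $i_k$ to level at least $k$ makes (13) hold and costs at most $m\theta$ in total. Hence

$$C(\bar z)\ge1-m\theta.\tag{19}$$

Next we show that $\bar z$ minimizes $C-\Psi_\rho$ over $B(h)$. The vertices of $B(h)$ are the assignments of levels to $U$. By (12), scenario $i\in U$ at level $\ell$ contributes

$$\sum_k\Delta_k\big(c_i\mathbf 1[\ell\ge k]-R^i_{k\ell}\big).$$

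Each term is minimized at $\ell=a_i$:

- If $a_i<k$, then (18) gives $R^i_{k\ell}\le c_i$ for all $\ell$. The term is nonnegative, and it vanishes at $\ell=a_i$.
- If $a_i\ge k$, then (18) gives $R^i_{ka_i}\ge c_i$ and $R^i_{k\ell}\le R^i_{ka_i}$ for all $\ell$. The value at $a_i$ is thus nonpositive, and no larger than the value at any $\ell\ge k$. The value at $\ell<k$ is zero.

By (12), we can choose an allowed value $s$ with $\Psi_\rho(\bar z)-\theta\le s<\Psi_\rho(\bar z)$. Consider (15) for this $\rho$ and $s$. On its first member, the minimality of $\bar z$ and (19) give

$$C(z)\ge C(\bar z)+\Psi_\rho(z)-\Psi_\rho(\bar z)\ge1-(m+1)\theta=1-\varepsilon\ge\gamma_t.$$

For the second member, note that

$$E_\rho(\bar z)=\sum_j\lambda_jp(A_j)-\Psi_\rho(\bar z)<\Lambda_\rho-s.$$

If $i\in U$, $e_{ij}>0$ and $\bar z_{ij}=0$, then (11) and (18) imply $c_i\ge\theta_j$. Property (b) and (17) now give $C\ge\gamma_t$ on the second member. The bound holds on the convex hull of both members, which proves (16). ∎

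### 4.2 Arbitrary Reference Distributions

We group the reference values by order of magnitude and average over all placements of the group boundaries. This is a polyhedral use of the shifting technique [17].

**Theorem 6.** *Let $0<\varepsilon\le1$. For all positive scenario probabilities $p_1,\dots,p_N$ and every reference distribution with $D$ values, there is a $(1+\varepsilon)$-relaxation $R_\varepsilon$ of $F$ with a formulation of size*

$$2^{O(\varepsilon^{-9})}\,D\,N^{O(\varepsilon^{-5})}.$$

*The system consisting of (2), $\pi\in\{0,1\}^{ND}$ and $w\in R_\varepsilon$ is an exact formulation of $F$. Its linear relaxation projects onto $S\cap R_\varepsilon$, which is also a $(1+\varepsilon)$-relaxation. For fixed $\varepsilon$ and rational data, the system can be constructed in polynomial time.*

*Proof.* Translate the outcomes so that $y_1=0$. Put $\varepsilon_0=1/\lceil10/\varepsilon\rceil$, $a=1+\varepsilon_0$ and $\kappa=\varepsilon_0^{-2}$. For $k\ge2$ let $n_k=\lfloor\log_ay_k\rfloor$.

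Let $\mathcal I$ be the family of all intervals of $\kappa$ consecutive integers that contain some $n_k$. It has at most $\kappa D$ members. Each $I\in\mathcal I$ defines a group of levels as in Section 4.1. Its values are the distinct numbers $a^{n_k}$ with $n_k\in I$. The demand of a value $v$ is the largest of the sums $\sum_{j\ge k}q_j$ with $a^{n_k}=v$.

Let $Z^I$ and $\omega^I$ be the feasible set and the outcome map of this group. Let $P^I$ be the polytope of Theorem 5 with accuracy $\varepsilon_0$. Define $R_\varepsilon$ by

$$w\ge\frac1{\kappa a}\sum_{I\in\mathcal I}\omega^I(z^I),\qquad z^I\in P^I\quad(I\in\mathcal I).\tag{20}$$

Each group has $m\le\kappa$ and $v_m/v_1\le a^\kappa\le\exp(1/\varepsilon_0)$. We can therefore use $n\le N\,2^{O(\varepsilon^{-4})}$ in Theorem 5, and the size bound follows. All steps are explicit apart from the calls to Lemma 4, which gives the bound on construction time.

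To prove $F\subseteq R_\varepsilon$, let $w\in F$. In each group set $z^I_{ik}=1$ exactly when $w_i\ge v_k$. Then $z^I\in Z^I$ by (1). If $w_i=0$, every $\omega^I_i(z^I)$ vanishes. Otherwise let $l=\lfloor\log_aw_i\rfloor$. Intervals entirely above $l$ contribute nothing to row $i$ of (20). At most $\kappa$ intervals contain $l$, and each contributes at most $w_i$. An interval with largest element $l'<l$ contributes at most $a^{l'}$. Consequently

$$\sum_I\omega^I_i(z^I)\le\kappa w_i+\sum_{l'<l}a^{l'}\le\kappa w_i+w_i/\varepsilon_0=\kappa a\,w_i,$$

and (20) holds.

To prove the approximation bound, fix $c\ge0$. Let $\gamma$ be the minimum of $c\cdot w$ over $F$, and let $\hat z^I$ minimize $c\cdot\omega^I$ over $Z^I$. Divide $\mathcal I$ into $\kappa$ classes according to the left endpoint modulo $\kappa$. Each class covers every $n_k$. Since $a^{n_k+1}>y_k$, it follows from (1) that $a\sum_I\omega^I(\hat z^I)\in F$ when the sum runs over any one class. Adding over the classes gives

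$$\sum_{I\in\mathcal I}c\cdot\omega^I(\hat z^I)\ge\kappa\gamma/a.$$

By Theorem 5, every $w\in R_\varepsilon$ therefore satisfies

$$c\cdot w\ge\frac{1-3\varepsilon_0}{(1+\varepsilon_0)^2}\,\gamma\ge\frac{\gamma}{1+\varepsilon}.$$

This holds for all $c\ge0$, so $(1+\varepsilon)w\in\operatorname{conv}F$. The statements about the mixed-integer system follow from Theorem 1 and $F\subseteq S\cap R_\varepsilon$. ∎

The resulting formulation of (FSD) is

$$\max\{f(x):\ x\in X,\ \ w_i\le g(x,\xi^i)\ (i\in\mathcal N),\ \ (2),\ \ w\in R_\varepsilon,\ \ \pi\in\{0,1\}^{ND}\}.\tag{aFSD}$$

Its relaxation bound is never weaker than the second-order bound. It is also never weaker than the bound obtained by requiring that the vector with entries $y_1+(1+\varepsilon)(g(x,\xi^i)-y_1)$ lie in $\operatorname{conv}F$. These statements hold for every $X$, $f$ and $g$. They do not bound the gap of (FSD) itself, because even the exact hull can leave a gap when other constraints are imposed.

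## 5 A Lower Bound on Formulation Size

The size in Theorem 6 is exponential in a power of $1/\varepsilon$. We show that this is unavoidable, using the following known result. Let $P_M$ be the convex hull of the incidence vectors of matchings in the complete graph on $n$ vertices.

**Theorem 7** (Rothvoss [23], Braun and Pokutta [7]; see [24] for this form). *Every formulation of a polytope $K$ with $P_M\subseteq K\subseteq(1+2/n)P_M$ has $2^{\Omega(n)}$ inequalities.*

**Theorem 8.** *For every sufficiently small $\varepsilon>0$, there is an instance with $N,D=O(\varepsilon^{-2/7})$ on which every formulation of a $(1+\varepsilon)$-relaxation has size $2^{\Omega(\varepsilon^{-1/7})}$. Its reference values are $0,1,\dots,D-1$, and its probabilities have a common denominator of size $O(N^2)$.*

*Proof.* There are $n$ positive integers of size $O(n^2)$ whose pairwise sums are distinct [12]. By adding a common constant, we obtain such integers $a_1,\dots,a_n$ in an interval $[A,3A/2)$ with $A=O(n^2)$. For an edge $e=ij$ of the complete graph, put $a_e=a_i+a_j$. Number the $m=\binom n2$ edges by a bijection $k(e)\in\{1,\dots,m\}$.

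Create a scenario for each vertex and each edge, with probability proportional to its weight $a$. With the same normalization, let $Y$ give weight $a_e$ to the value $k(e)$ and weight $\sum_ia_i$ to the value $0$. The total weight is $O(n^4)$.

A set of scenarios of total weight $a_e$ is either $\{e\}$ or the pair of endpoints of $e$. Indeed, the range of the $a_i$ leaves only one edge or two vertices as possibilities, and the pairwise sums are distinct.

Let $G=\sum_ek(e)a_e=O(n^6)$, and define the affine functions

$$s(w)=\sum_ia_iw_i+\sum_ea_ew_e-G,\qquad \chi_e(w)=1-w_e/k(e).$$

Let $E'$ be a set of edges in which every matching has at most $r$ edges. We claim that

$$\sum_{e\in E'}\chi_e(w)\le r+2s(w)\qquad\text{on }\operatorname{conv}F.\tag{21}$$

Rounding the entries of $w\in F$ down to $\{0,\dots,m\}$ keeps $w$ in $F$ and only makes (21) harder to satisfy. So assume that $w\in F$ has such entries. Let $s_k$ be the weight of the scenarios with value at least $k$, minus $\sum_{k(e)\ge k}a_e$. By (1), $s_1,\dots,s_m$ are nonnegative integers. Their sum is $s(w)$, and $s_{m+1}=0$.

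The scenarios with value $k(e)$ have weight $a_e+s_{k(e)}-s_{k(e)+1}$. This equals $a_e$ for all but at most $2s(w)$ edges. When it equals $a_e$, either $w_e=k(e)$ and $\chi_e=0$, or both endpoints of $e$ have value $k(e)$. Edges of the latter kind form a matching. Since $\chi_e\le1$ for all $e$, (21) follows.

Now let $R$ be a $(1+\varepsilon)$-relaxation, and put

$$K=\{\chi(w):\ w\in R,\ s(w)=0,\ \chi(w)\ge0\}.$$

Given a matching, assign the value $k(e)$ to both endpoints of each matched edge $e$, and to the scenario of each unmatched edge $e$. Assign $0$ to all other scenarios. Then $W$ has the distribution of $Y$, so $w\in F$ and $s(w)=0$. Moreover, $\chi(w)$ is the incidence vector of the matching. Thus $P_M\subseteq K$.

Conversely, suppose that $w$ defines a point of $K$. We have $\chi_e((1+\varepsilon)w)\ge\chi_e(w)-\varepsilon$ and $s((1+\varepsilon)w)=\varepsilon G$. Applying (21) to $(1+\varepsilon)w$ gives

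$$\sum_{e\in E'}\chi_e(w)\le r+\varepsilon(m+2G).$$

Choose an even $n=\Theta(\varepsilon^{-1/7})$ such that $\varepsilon(m+2G)\le2/n$. By Edmonds' theorem [11], $P_M$ is described by nonnegativity and inequalities $\sum_{e\in E'}\chi_e\le r$ with $r\ge1$. Hence $K\subseteq(1+2/n)P_M$. A formulation of $R$ gives one of $K$ with $O(n^2)$ additional variables and constraints, so Theorem 7 completes the proof. ∎

## 6 Concluding Remarks

For finite distributions, the convex hull of a first-order dominance constraint can be approximated to any fixed relative accuracy by one linear system of polynomial size. No such system can always have size polynomial in $N$, $D$ and $1/\varepsilon$ together. These bounds leave open whether the exponent of $N$ must grow as $\varepsilon$ decreases. For a known cost vector, the efficient scheme of [19] avoids such growth.

The full formulation is too large for direct computation. However, any subset of the conditions (14) and (15), at any depth of recursion, still gives a valid relaxation. It would be useful to learn whether a few of these conditions improve the second-order bound on practical instances.
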